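# On the Memory Needed to Realize Bisimulation Metrics with a Shared Random Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bisimulation metric of a Markov decision process (MDP) is the value of a robust MDP in which nature couples the transitions of two states. That robust MDP is rectangular, so nature may treat every pair of states separately. A simulator has no such freedom: all its runs read the same random seed, and no run knows which other run it will be compared with. We ask how much memory a run needs so that any two runs stay nearly as close as the metric predicts. For MDPs with $n$ states we prove three results. (1) With $O(\log^2 n)$ bits, the metric can be matched up to a factor $O(\log n)$, for every discount factor. (2) Matching it up to *any* factor that depends only on $n$ requires $\Omega(\log^2 n)$ bits, even with two actions. Hence $n^{\Theta(\log n)}$ simulator states are necessary and sufficient. (3) If the nonzero distances between initial states lie within a ratio $\Delta$, the optimal memory for a factor $K\ge\log^2 n$ is $\Theta(\log n\cdot\min\{\log n,\,1+\log\Delta/\log K\})$ bits.

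## 1 Introduction

Bisimulation metrics measure how differently two states of a Markov decision process (MDP) behave [5]. Two states are close if runs from them can be coupled so that they collect similar rewards, whichever common actions are played. Suilen and Pérez [17] express this as a robust MDP (RMDP) on pairs of states. The agent picks an action, nature picks a coupling of the two successor distributions, and the robust value equals the metric.

Their RMDP is $(s,a)$-rectangular: nature's choice at one pair does not constrain its choice at another. In practice, runs are coupled by restarting a simulator with the same random seed [14]. This fixes the couplings of all pairs at once, and rectangularity is lost. A simulator may try to compensate by keeping an internal state that holds more than the current MDP state.

Existing results suggest two approaches. (1) A single transition can be coupled from all $n$ states at once, with every pair within a factor $O(\log n)$ of optimal [11]. This needs no extra memory, but the guarantee degrades by that factor at every step. (2) Each run can keep track of the runs from all other initial states, which takes $n\log n$ bits. We determine how much memory is really required.

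**Contributions.** The *distortion* of a simulator is the largest factor by which the expected reward difference between two of its runs exceeds the metric. Its *size* is its number of internal states.

1. Every MDP has a simulator of size at most $2n^{1+\log n}$ and distortion $O(\log n)$ (Theorem 4.3).
2. Size $n^{\Omega(\log n)}$ is necessary for any distortion bounded by a function of $n$, however fast that function grows (Theorem 5.6). This is our main result.
3. The two bounds extend to a trade-off between size, distortion and the spread of the metric, tight up to a constant in the exponent (Theorem 3.3). Superpolynomial size remains necessary at every fixed discount factor, where polylogarithmic distortion requires $n^{\Omega(\log n/\log\log n)}$ states.

### Related Work

Ferns and Precup [6] showed that the metric is the optimal value of an MDP on pairs, and [17] turned this into the RMDP above. Suilen and Pérez later showed that the metric is computable in polynomial time [18]. For Markov chains, Moulos [13] studies optimal couplings of this kind as bicausal transport. These works couple two runs.

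Coupling many distributions at once underlies metric labeling [10, 2] and similarity hashing [3], and is studied for its own sake by Angel and Spinka [1] and Li and Anantharam [11]. These are the closest earlier results. They concern a single draw, so memory plays no role. Our upper bound takes from this literature the idea of coupling along a random tree [2, 4], and uses heavy paths [16] to make the tree shallow. That logarithmic distortion is unavoidable follows from an argument of Khot and Naor [9].

Our memory lower bound borrows three ideas. The coin in our construction is a version of the Popescu–Rohrlich box [15]. Adding up information over levels follows the use of augmented indexing in streaming lower bounds [12, 8]. Extracting predictions by orienting a sparse graph is familiar from one-inclusion graphs [7].

## 2 Background

Logarithms are in base 2. We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $\Lambda_{\mu,\nu}$ for the couplings of $\mu$ and $\nu$. Shannon entropy and mutual information are denoted by $\mathrm{Ent}$ and $I$.

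### 2.1 Markov Decision Processes and Bisimulation Metrics

**Definition 2.1 (MDP).** An MDP $M=(S,A,P,R,S_0,\gamma)$ has finite sets of states $S$ and actions $A$, transitions $P\colon S\times A\to\mathcal D(S)$, rewards $R\colon S\times A\to\mathbb R$, a nonempty set $S_0\subseteq S$ of initial states, and a discount factor $\gamma\in(0,1)$.

The case $S_0=S$ is allowed. We write $n=|S|\ge 2$ and $H=1/(1-\gamma)$. The *cost* of action $a$ at a pair of states is
$$\mathcal R(s,t,a)=(1-\gamma)\,|R(s,a)-R(t,a)|.$$
The RMDP of [17] has states $S\times S$, rewards $\mathcal R$, and uncertainty sets $\Lambda_{P(s,a),P(t,a)}$.

**Proposition 2.2 ([5, 17]).** *The robust value of this RMDP is the bisimulation metric $d$. It is a pseudometric, and it is the unique solution of*
$$d(s,t)=\max_{a\in A}\Big(\mathcal R(s,t,a)+\gamma\min_{\lambda\in\Lambda_{P(s,a),P(t,a)}}\mathbb E_\lambda[d]\Big).\tag{1}$$

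We use two consequences. First, fixing any coupling for each $(s,t,a)$ gives an ordinary MDP on pairs whose optimal value is at least $d$. Second, the minimizers $\lambda_{sta}$ in (1) satisfy
$$\mathcal R(s,t,a)+\gamma\,\mathbb E_{\lambda_{sta}}[d]\le d(s,t).\tag{2}$$

The *aspect ratio* of $M$ is the largest distance between initial states divided by the smallest nonzero one. It is $1$ if all these distances vanish.

### 2.2 Random Ultrametrics

By an ultrametric we mean a pseudometric with $\tilde d(x,z)\le\max\{\tilde d(x,y),\tilde d(y,z)\}$. Any two of its closed balls are nested or disjoint.

**Proposition 2.3 ([4]).** *There is a constant $C_0$ such that, for every pseudometric $d$ on at most $n$ points, there is a random ultrametric $\tilde d$ with $\tilde d\ge d$ and $\mathbb E[\tilde d]\le C_0\log n\cdot d$.*

The result is stated in [4] for metrics. It extends to pseudometrics by identifying points at distance zero.

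## 3 Simulators

**Definition 3.1 (Simulator).** A simulator $\Sigma$ of $M$ consists of

- a finite set $Z$ of internal states and a surjection $o\colon Z\to S$;
- a random map $\iota\colon S_0\to Z$ with $o(\iota(s))=s$ for all $s\in S_0$;
- for each action $a$, a random map $F_a\colon Z\to Z$ such that $o(F_a(z))$ has distribution $P(o(z),a)$ for all $z\in Z$.

Its *size* is $|Z|$, which is at least $n$.

The run from $s$ starts in $z_0=\iota(s)$. At time $\tau$, a fresh independent copy of $F_{a_\tau}$ takes $z_\tau$ to $z_{\tau+1}$. All runs use the same copies of all the maps, which together form the *seed*. Each run, viewed through $o$, is an exact simulation of $M$ that uses $\log|Z|$ bits of memory.

### 3.1 Shared Seeds: Dependencies Between Couplings

Suppose that $Z=S$. The laws of the pairs $(F_a(s),F_a(t))$ then form one choice of nature in the RMDP of [17]. The choices that arise in this way form a polytope, which need not be rectangular.

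A standard example [1] has $S=\{0,1,2\}$, with $P(s,a)$ uniform on $S\setminus\{s\}$. Any two of the three successors can be made equal with probability $1/2$. But all three are never equal, so the three agreement probabilities sum to at most $1$.

### 3.2 Distortion

Let $(z_\tau)$ and $(z'_\tau)$ be the runs from $s$ and $t$ under common actions, and put
$$d_\Sigma(s,t)=\sup_\pi\ \mathbb E\sum_{\tau\ge0}\gamma^\tau\,\mathcal R\big(o(z_\tau),o(z'_\tau),a_\tau\big).$$
The policy $\pi$ may randomize and may observe the internal histories of both runs. Playing the maximizing actions in (1) shows that $d_\Sigma\ge d$. The simulator has *distortion at most $K$* if $d_\Sigma\le K\,d$ on $S_0\times S_0$.

Some distortion is unavoidable at any size.

**Proposition 3.2.** *For every $\gamma$ there are MDPs with one action on which every simulator has distortion $\Omega(\log n)$.*

The proof is the argument of Khot and Naor [9] and is given in Appendix A. We are interested in what happens above this limit.

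**Problem 1 (Simulator size problem).** Find the least $N=N(n,\Delta,K)$ such that every MDP with $n$ states and aspect ratio at most $\Delta$ has a simulator of size at most $N$ and distortion at most $K$.

**Theorem 3.3.** *For all sufficiently large $n$, all $1\le\Delta\le\infty$ and all finite $K\ge\log^2 n$,*
$$N(n,\Delta,K)=n^{\Theta\left(\min\left\{\log n,\ 1+\frac{\log\Delta}{\log K}\right\}\right)},$$
*where the implied constants are absolute.*

Section 4 proves the upper bound and Section 5 the lower bound.

## 4 Simulators of Quasi-Polynomial Size

Each run will simulate a short list of other runs alongside its own. Every entry of the list is optimally coupled to the previous one.

**Definition 4.1 (List simulator).** For an integer $J\ge 1$, let $Z$ be the set of lists $(s_1,\dots,s_j)$ of states with $1\le j\le J$, and let $o$ return the last entry. The map $F_a$ uses independent uniform numbers $\xi_1,\dots,\xi_J\in[0,1]$ and sends $(s_1,\dots,s_j)$ to $(s'_1,\dots,s'_j)$ as follows.

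- It draws $s'_1$ from $P(s_1,a)$ using $\xi_1$.
- For $i<j$, it draws $s'_{i+1}$ from $\lambda_{s_is_{i+1}a}$ conditioned on the first component being $s'_i$, using $\xi_{i+1}$.

All draws use inverse-transform sampling in a fixed order of $S$.

By induction, $s'_i$ has law $P(s_i,a)$ and $(s'_i,s'_{i+1})$ has law $\lambda_{s_is_{i+1}a}$. Moreover, lists that agree in their first $e$ entries still do so after the step.

**Lemma 4.2.** *Let $z=(s_1,\dots,s_j)$ and $z'=(t_1,\dots,t_l)$ agree in their first $e\ge1$ entries. Under every policy, the expected discounted cost from $(z,z')$ is at most*
$$\Phi(z,z')=\sum_{i=e}^{j-1}d(s_i,s_{i+1})+\sum_{i=e}^{l-1}d(t_i,t_{i+1}).$$

*Proof.* Since $s_e=t_e$, the pairs in the two sums form a path from $s_j$ to $t_l$. Add up (2) along this path. The triangle inequality for $\mathcal R(\cdot,\cdot,a)$ gives
$$\mathcal R(s_j,t_l,a)+\gamma\,\mathbb E\,\Phi(F_a(z),F_a(z'))\le\Phi(z,z')$$
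for every $a$, with $e$ held fixed. Iterating and using $\Phi\ge0$ proves the claim. ∎

It remains to choose short initial lists for which $\Phi$ is small.

**Theorem 4.3.** *Let $M$ have aspect ratio $\Delta$, and let $\rho\ge2$. Then $M$ has a simulator with distortion at most $4C_0\rho\log n$ and size at most $2n^J$, where*
$$J=\min\{1+\lfloor\log n\rfloor,\ 3+\lceil\log_\rho\Delta\rceil\}.$$

*Proof.* Let $\delta$ be the least nonzero distance on $S_0$, or $1$ if there is none. Draw $\tilde d$ on $S_0$ by Proposition 2.3. Truncate it at $\delta\Delta$, and round each nonzero value up to the next number $\delta\rho^j$ with $j\in\mathbb Z_{\ge0}$. The result, still written $\tilde d$, is an ultrametric with
$$\tilde d\ge d\qquad\text{and}\qquad\mathbb E[\tilde d]\le C_0\rho\log n\cdot d.$$
It takes at most $1+\lceil\log_\rho\Delta\rceil$ nonzero values.

Call the closed balls of $\tilde d$ and the singletons *clusters*. They form a tree under inclusion. The *leader* of a singleton is its element. The leader of any other cluster is the leader of a fixed child of largest cardinality. Let $\iota(s)$ list the leaders of the clusters on the path from $S_0$ down to $\{s\}$, with consecutive repetitions removed. This list ends in $s$.

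The path has at most $3+\lceil\log_\rho\Delta\rceil$ clusters, because each nonzero diameter occurs at most once and diameter zero at most twice. Whenever the leader changes, the cardinality of the cluster at least halves. Thus $\iota(s)$ has length at most $J$, and $|Z|\le\sum_{j\le J}n^j\le 2n^J$.

For $s\ne t$, the smallest cluster containing both has diameter $\tilde d(s,t)$. The lists $\iota(s)$ and $\iota(t)$ agree up to its leader. From there on, each consecutive pair in either list consists of the leaders of a cluster and one of its children, so its distance is at most the diameter of that cluster. Nonzero diameters fall by a factor of at least $\rho\ge 2$ along the path. Each sum in Lemma 4.2 is therefore at most $2\tilde d(s,t)$, and $d_\Sigma(s,t)\le4\,\mathbb E[\tilde d(s,t)]$. ∎

Taking $\rho=2$ gives distortion $O(\log n)$ with $O(\log^2n)$ bits. The set $Z$ never has to be built: one step of a run makes at most $1+\log n$ draws from the tables $P$ and $\lambda_{sta}$.

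## 5 The Necessity of Quasi-Polynomial Size

The list simulator remembers one other run for each of up to $\log n$ scales. We now force every simulator to store a comparable amount of information. We first prove a lower bound for a sketching problem on a binary tree, and then embed that problem in an MDP.

Fix integers $b\ge16$ and $1\le k\le b$. Put $q=2^b$ and $W=2kb$, and note that $k\le q^{1/4}$. We identify the additive group of the field $\mathbb F_q$ with $\mathbb F_2^b$.

### 5.1 A Sketching Problem

Encode $u\in\mathbb F_q$ as
$$\chi(u)=(1,u,u^2,\dots,u^{2k-1})\in\mathbb F_q^{2k}=\mathbb F_2^W,$$
and write $\chi_w(u)$ for its $w$-th bit. By the Vandermonde determinant, the codewords of any $2k$ distinct elements are linearly independent.

The first lemma says that if two vectors from a small set add up to $\chi(u)$, then one of them already narrows $u$ down to a short list.

**Lemma 5.1.** *Let $V\subseteq\mathbb F_2^W$ with $|V|<q^{k/4}$. There are sets $\mathrm{List}(v)\subseteq\mathbb F_q$ of size at most $\sqrt q$, one for each $v\in V$, such that for all $v,v'\in V$ and $u\in\mathbb F_q$,*
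$$v+v'=\chi(u)\ \Longrightarrow\ u\in\mathrm{List}(v)\cup\mathrm{List}(v').$$

*Proof.* Join $v$ and $v'$ by an edge labeled $u$ whenever $v+v'=\chi(u)$. This graph has no loops, and the edges at any vertex have distinct labels.

Let $D=\lceil\sqrt q\rceil$, and suppose that some nonempty induced subgraph has minimum degree at least $D$. From any of its vertices there are at least $D(D-1)\cdots(D-k+1)$ walks of length $k$ with pairwise distinct labels. By linear independence, the endpoint of such a walk determines its set of labels. At most $k!$ of these walks therefore share an endpoint, so
$$|V|\ge\binom Dk\ge(D/k)^k\ge q^{k/4},$$
a contradiction.

Hence we can delete the vertices one by one, each having fewer than $D$ remaining edges when it is deleted. Let $\mathrm{List}(v)$ be the set of labels of those edges. Every edge is recorded at the endpoint that is deleted first. ∎

Let $L=\{0,1\}^k$ be the set of *leaves*, and let $e_h$ be the $h$-th unit vector. For $i\ne j$, the *height* $\mathrm{ht}(i,j)$ is the largest coordinate in which they differ. An *$h$-block* is a maximal set of leaves that agree in all coordinates above $h$. Its *first leaf* has zeros in coordinates $1,\dots,h$. We write $\lfloor i\rfloor_h$ for the first leaf of the $h$-block of $i$.

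Let $X\in\mathbb F_q^L$ be uniformly random, and define
$$Y_h=\big(X_i+X_{\lfloor i\rfloor_h}\big)_{i\in L}\quad(0\le h\le k),\qquad U_{h,i}=X_{\lfloor i\rfloor_h}+X_{\lfloor i\rfloor_h\oplus e_h}\quad(1\le h\le k).$$
Thus $Y_h$ records all differences inside $h$-blocks, and $U_{h,i}$ is the difference between the first leaves of the two halves of an $h$-block. We need three facts.

- Both $Y_{h-1}$ and $U_{h,i}$ are functions of $Y_h$.
- The variable $U_{h,i}$ is uniform and independent of $Y_{h-1}$. Indeed, given $Y_{h-1}$, the values of $X$ at the first leaves of the $(h-1)$-blocks are still independent and uniform.
- We have $U_{h,i}=U_{h,i\oplus e_h}$.

In the sketching problem, each leaf stores a summary of $X$. It then learns $h$ and $Y_{h-1}$, and must output an additive share of $\chi(U_{h,i})$.

**Lemma 5.2.** *For each leaf $i$, let $\zeta_i$ be a function of $X$ that takes at most $N\le2^{kb/16}$ values. For each $h$ and $i$, let $v_{h,i}\in\mathbb F_2^W$ be a function of $(\zeta_i,Y_{h-1})$. If $h\in\{1,\dots,k\}$, $i\in L$ and $X$ are independent and uniform, then*
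$$\Pr\big[v_{h,i}+v_{h,i\oplus e_h}=\chi(U_{h,i})\big]\le\tfrac12 .$$

*Proof.* Fix $h$, an unordered pair $\{i,i\oplus e_h\}$ and a value of $Y_{h-1}$. The vectors $v_{h,i}$ and $v_{h,i\oplus e_h}$ then range over a set of size at most $2N<q^{k/4}$. Apply Lemma 5.1 to this set.

Doing so for all choices gives sets $\mathcal L_{h,i}=\mathrm{List}(v_{h,i})$ of size at most $\sqrt q$, each a function of $(\zeta_i,Y_{h-1})$. The event in the lemma implies $U_{h,i}\in\mathcal L_{h,i}\cup\mathcal L_{h,i\oplus e_h}$. Its probability is therefore at most twice the average of the numbers
$$\epsilon_{h,i}=\Pr[U_{h,i}\in\mathcal L_{h,i}].$$

Conditioning on whether $U_{h,i}$ lies in its list gives
$$\mathrm{Ent}(U_{h,i}\mid\zeta_i,Y_{h-1})\le1+\epsilon_{h,i}\,\tfrac b2+(1-\epsilon_{h,i})\,b,$$
whereas $\mathrm{Ent}(U_{h,i}\mid Y_{h-1})=b$. Since $(Y_{h-1},U_{h,i})$ is a function of $Y_h$, we obtain
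$$\mathrm{Ent}(\zeta_i\mid Y_{h-1})-\mathrm{Ent}(\zeta_i\mid Y_h)\ \ge\ I(\zeta_i;U_{h,i}\mid Y_{h-1})\ \ge\ \epsilon_{h,i}\,\tfrac b2-1.$$
Summed over $h$, the left side telescopes to at most $\log N\le kb/16$. Hence
$$\frac1k\sum_{h=1}^k\epsilon_{h,i}\le\frac18+\frac2b\le\frac14$$
for every $i$, which proves the lemma. ∎

### 5.2 From the Sketching Problem to an MDP

The MDP poses the sketching problem once per round, with the agent supplying $X$ through its actions. A state stores only one entry of $X$. Nature in the rectangular RMDP sees two states, and that will be enough for it to produce correct shares.

To check the shares, the MDP relies on the agent to announce the relevant entries of $X$. The agent might lie. We neutralize this by letting a false announcement move the two runs closer together in expectation.

Fix an integer $\theta\ge3$, put $T=4(3\theta)^k$, and let $1-1/T\le\beta<1$. The number $\beta$ will be the discount per round. Define
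$$r_h=(1-\beta)\,\theta^{h+1},\qquad p_l=\frac{4\cdot3^{k-l}\,r_k}{\theta^{l}},\qquad\varphi(i)=\frac12\sum_{l=1}^k i_l\,\theta^l .$$
These numbers satisfy
$$\sum_{l=1}^kp_l=4(1-\beta)\,\theta\sum_{l=1}^k(3\theta)^{k-l}\le\tfrac32(1-\beta)(3\theta)^k<\tfrac12.\tag{3}$$

**Definition 5.3 (Sketching MDP).** The actions are $0$ and $1$, and the initial states are the leaves. A round lasts $m=4b2^k+b+3$ steps. It starts at a leaf $i$, with a register $x=0\in\mathbb F_q$ and all other stored data cleared. It has the following phases.

1. *Exit* (one step). Action $1$ pays $\gamma^{m-1}\varphi(i)$ and leads to an absorbing sink. Action $0$ continues the round.
2. *Load* ($b2^k$ steps). The actions spell a vector in $\mathbb F_q^L$. Its $i$-th entry is added to $x$, bit by bit.
3. *Shift* ($b2^k$ steps). The same is done with a second vector.
4. *Question* ($b$ steps). The actions spell a word, which is stored. A fixed surjection decodes it as $(h,w)\in\{1,\dots,k\}\times\{1,\dots,W\}$.
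5. *Coin* (one step). A fair bit $\alpha$ is drawn and stored.
6. *Claim* ($2b2^k$ steps). The actions spell a vector in $(\mathbb F_q^2)^L$. Its entry $(y_0,y_1)$ at index $\lfloor i\rfloor_h$ is stored.
7. *Payoff* (one step). With $\sigma=i_h$, the reward is
$$r_h\cdot\big(\alpha\oplus\sigma\,\chi_w(y_0+y_1)\big).$$
If $x=y_\sigma$, the next round starts at $i$. Otherwise the run *objects*: the next round starts at $i\oplus e_l$ with probability $p_l$ for $l=1,\dots,k$, and at $i$ with the remaining probability.

All other rewards are zero. We use two variants.

- The *cyclic* variant repeats rounds forever and has $\beta=\gamma^m$. It is available when $\gamma^m\ge1-1/T$.
- The *unrolled* variant has $\beta=1-1/T$ and is available for every $\gamma$. It also stores the round number $t=0,\dots,T-1$, multiplies the rewards of round $t$ by $(\beta/\gamma^m)^t$, and enters the sink after the last round.

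The surjection in phase 4 exists because $kW\le2b^3\le q$. A state of the cyclic variant records the position in the round, the leaf, the register, the question, the coin and the claim. Since $m\le5bq$, there are at most $10bq^6+1\le q^7$ states. The unrolled variant has at most $Tq^7$ states.

Put $\eta=(1-\gamma)\gamma^{m-1}$. In both variants, the discounted cost of two runs that start at leaves is
$$\eta\sum_t\beta^t\,G_t.\tag{4}$$
Here the *gap* $G_t$ is the absolute difference of their values of $\varphi$ if they exit in round $t$. Otherwise it is the absolute difference of their phase 7 rewards before rescaling.

We first show that the metric sees only the tree.

**Lemma 5.4.** *For distinct leaves $i,j$ with $g=\mathrm{ht}(i,j)$,*
$$\tfrac14\,\eta\,\theta^g\le d(i,j)\le\eta\,\theta^g.$$

*Proof.* Since $\theta\ge3$, we have $\theta^g/4\le|\varphi(i)-\varphi(j)|\le\theta^g$. Exiting at once gives the lower bound.

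For the upper bound we fix nature's couplings. Equal states move together. For two runs at distinct leaves $i,j$ with registers $x,x'$, only two steps are random.

- In phase 5, let $\alpha'=\alpha\oplus\chi_w(x+x')$ if $\mathrm{ht}(i,j)=h$, and $\alpha'=\alpha$ otherwise.
- In phase 7, let the two runs change their leaves on disjoint events. This is possible by (3).

Put $\Psi(i,j)=\theta^{\mathrm{ht}(i,j)}$ for $i\ne j$, and let $\Psi=0$ on pairs of equal states. Consider a round that starts at $(i,j)$ with height $g$. Let $G$ be its gap and $\Psi'$ the value of $\Psi$ when it ends. We claim that, for all actions and both outcomes of the coin,
$$G+\beta\,\mathbb E[\Psi']\le\theta^g,\tag{5}$$
where the expectation is over the last transition. There are three cases.

*The runs exit.* Then $G\le\theta^g$ and $\Psi'=0$.

*Neither run objects.* Then $\Psi'=\theta^g$, so we need $G\le(1-\beta)\theta^g$.

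- If $g>h$, then $G\le r_h\le(1-\beta)\theta^g$.
- If $g<h$, the runs have the same claim, the same $\sigma$ and the same coin. So $G=0$.
- If $g=h$, they have the same claim and opposite values of $\sigma$. As neither objects, $x+x'=y_0+y_1$. Hence $\alpha\oplus\alpha'=\chi_w(y_0+y_1)$, and again $G=0$.

*At least one run objects.* Then $G\le r_k$. Flipping coordinate $l$ of exactly one leaf leaves $\Psi$ unchanged if $l<g$. It lowers $\Psi$ by at least $\theta^g/2$ if $l=g$, and raises it by at most $\theta^l$ if $l>g$. Because the flips occur on disjoint events, each objecting run contributes at most
$$-\tfrac12p_g\theta^g+\sum_{l>g}p_l\theta^l=4r_k\Big(-\frac{3^{k-g}}2+\frac{3^{k-g}-1}2\Big)=-2r_k$$
to $\mathbb E[\Psi']-\theta^g$. Since $\beta\ge1/2$, inequality (5) follows.

Runs that start a round at the same leaf incur no further cost. Iterating (5) therefore bounds the expectation of (4) by $\eta\theta^g$ under every policy. ∎

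Next we show that a small simulator does much worse.

**Lemma 5.5.** *Every simulator of the sketching MDP of size at most $2^{kb/16}$ has distortion at least $\theta/(8b^3)$.*

*Proof.* Consider the following policy, which ignores the runs. In each round it draws $X$, $h$ and $w$ independently and uniformly. It does not exit, loads $X$, shifts by $Y_{h-1}$, and asks $(h,w)$ using a fixed word. At each index $j$ it claims $(X_{\lfloor j\rfloor_h},X_{\lfloor j\rfloor_h\oplus e_h})$. It plays $0$ in phases 5 and 7.

After the shift, the register at leaf $i$ holds $X_{\lfloor i\rfloor_{h-1}}$, which equals the claimed value $y_{i_h}$. So no run ever objects, and every run stays at its initial leaf. Moreover, $y_0+y_1=U_{h,i}$.

Draw the whole seed in advance, with one map for each time and each action. Every run is then a deterministic function of the action sequence. Almost surely, all runs use only transitions of positive probability.

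Fix a round, and condition on the seed and on the actions of all earlier rounds. Let $\zeta_i$ be the internal state of the run from $i$ after the load phase. It is a function of $X$ with at most $2^{kb/16}$ values. If the question is $(h,w)$, the coin of this run is determined by $\zeta_i$, $Y_{h-1}$, $h$ and $w$. Collect these coins over all $w$ in a vector $v_{h,i}\in\mathbb F_2^W$. Lemma 5.2 applies to these vectors.

Under the question $(h,w)$, the runs from $i$ and $i\oplus e_h$ have gap $r_h$ exactly when bit $w$ of
$$v_{h,i}+v_{h,i\oplus e_h}+\chi(U_{h,i})$$
equals $1$. On average over $(h,i)$, this vector is nonzero with probability at least $1/2$. When it is nonzero, the policy asks a question that exposes it with probability at least $1/(kW)$.

Now remove the conditioning and sum over the rounds using (4). We have $r_h/\theta^h=(1-\beta)\theta$. Also, $(1-\beta)\sum_t\beta^t$ equals $1$ in the cyclic variant and $1-\beta^T\ge1/2$ in the unrolled one. Therefore
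$$\frac1{k2^k}\sum_{h,i}\frac{d_\Sigma(i,i\oplus e_h)}{\eta\,\theta^h}\ \ge\ \frac{\theta}{4kW}\ \ge\ \frac\theta{8b^3}.$$
By Lemma 5.4, $d(i,i\oplus e_h)\le\eta\theta^h$. Some pair thus has $d_\Sigma/d\ge\theta/(8b^3)$. ∎

This proof does not use the independence of the random maps. The lower bound therefore also holds for simulators that have a clock and can reread the entire seed for free. It holds even if the agent must fix its whole action sequence in advance.

### 5.3 The Lower Bound

**Theorem 5.6.** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large, and let $\log n\le K<\infty$, $1\le\Delta\le\infty$ and $\gamma\in(0,1)$. Then there is an MDP with $n$ states, two actions, discount factor $\gamma$ and aspect ratio at most $\Delta$, for which every simulator of distortion at most $K$ has size at least*
$$n^{\,c\,\min\left\{\log n,\ \frac{\log\Delta}{\log K},\ \frac{\log(nH)}{\log K}\right\}}.$$

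*Proof.* Put $b=\lfloor(\log n)/9\rfloor$, which is at least $16$ for large $n$, and let $q=2^b$. Choose
$$\theta=\lceil9b^3K\rceil,\qquad B=\min\big\{\Delta,\ \max\{q,\,H/q^2\}\big\},\qquad k=\min\Big\{b,\ \Big\lfloor\frac{\log B}{\log(3\theta)}\Big\rfloor\Big\}.$$
Since $b\le K$, we have $\log(3\theta)=O(\log K)$. Also $\max\{q,H/q^2\}\ge(qH)^{1/4}$. Hence $k+1$ is at least a constant times the minimum in the statement. It suffices to prove a bound of $n^{\Omega(k+1)}$.

If $k=0$, any MDP with one initial state will do, since every simulator has size at least $n$. If $k\ge1$, then $(3\theta)^k\le B$, and one of two cases applies.

- If $(3\theta)^k\le q$, take the unrolled variant. It has at most $4q^8\le n$ states.
- Otherwise $(3\theta)^k\le H/q^2$. Since $4m\le20bq\le q^2$, we get $1-\gamma^m\le m/H\le1/T$. Take the cyclic variant, which has at most $q^7\le n$ states.

Add unreachable states to obtain exactly $n$. This affects neither Lemma 5.4 nor Lemma 5.5. By Lemma 5.4, the aspect ratio is at most $4\theta^{k-1}\le(3\theta)^k\le\Delta$. Since $\theta/(8b^3)>K$, Lemma 5.5 shows that distortion at most $K$ requires size greater than $2^{kb/16}=n^{\Omega(k+1)}$. ∎

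*Proof of Theorem 3.3.* For the upper bound, apply Theorem 4.3 with $\rho=K/(4C_0\log n)$. For $K\ge\log^2n$ and large $n$, we have $\rho\ge K^{1/4}\ge2$. For the lower bound, apply Theorem 5.6 with $H\ge K^{\log n}$, and recall that every simulator has size at least $n$. ∎

**Corollary 5.7.**

1. *For every function $f$, some MDPs with $n$ states and two actions require simulators of size $n^{\Omega(\log n)}$ for distortion $f(n)$.*
2. *Fix $\gamma\in(0,1)$. For MDPs with discount factor $\gamma$ and aspect ratio at most $n$, the worst-case size needed for distortion $\log^2n$ is $n^{\Theta(\log n/\log\log n)}$. Even distortion $n^{o(1)}$ requires superpolynomial size.*

*Proof.* For the first claim, apply Theorem 5.6 with $K=\max\{f(n),\log n\}$, $\Delta=\infty$ and $H\ge K^{\log n}$. For the second, take $\Delta=n$, so that the third term in Theorem 5.6 is at least the second. The matching upper bound is that of Theorem 3.3. ∎

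## 6 Conclusion

We have determined how much memory a simulator needs to imitate the rectangular nature of the bisimulation metric RMDP. With $n^{O(\log n)}$ internal states, it can attain distortion $O(\log n)$, which is optimal in the worst case. With $n^{c\log n}$ states, for a small constant $c$, its distortion cannot be bounded by any function of $n$.

Two cases remain open. For a prescribed discount factor, our bounds match when $\Delta\le(nH)^{O(1)}$ or $H\ge K^{\Omega(\log n)}$, but we do not know whether the term involving $H$ in Theorem 5.6 can be removed. The memory lower bound also relies on the agent to supply consistent shifts and claims, so it does not cover Markov chains.

## A Proof of Proposition 3.2

For large $\ell$, the Gilbert–Varshamov bound gives a linear code $\mathcal C\subseteq\mathbb F_2^\ell$ of dimension at least $\ell/2$ and minimum distance at least $\ell/10$.

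The initial states are the cosets of $\mathcal C^\perp$. Each pays $0$ and moves to a uniformly random one of its elements. The other states are the binary words of length at most $\ell$. A nonempty word $y$ pays $\gamma^{|y|}y_1$ and loses its first letter. The empty word is absorbing and pays $0$. There are $n\le3\cdot2^\ell$ states.

Put $\eta=(1-\gamma)\gamma^{\ell+1}$. The discounted cost of two runs is $\eta$ times the Hamming distance between the words they reach in the first step. Coupling by translation shows that the cosets of $x$ and $x+e_i$ are at distance at most $\eta$.

Fix the seed of any simulator, and let $f(x)$ be the word reached from the coset of $x$. Let $x$ be uniform, and let $\mu_j$ be the mean of the bit $f_j(x)$. Since $f$ selects one element from each coset, $f(x)$ has entropy at least $\ell/2$. A bit of mean $\mu$ has entropy at most $\sqrt{4\mu(1-\mu)}$. Subadditivity and the Cauchy–Schwarz inequality therefore give
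$$\sum_{j=1}^\ell4\mu_j(1-\mu_j)\ge\ell/4.$$

The function $g_j=(-1)^{f_j}$ is constant on cosets of $\mathcal C^\perp$, so its Fourier transform is supported on $\mathcal C$. By Parseval's identity,
$$\sum_{i=1}^\ell\Pr[f_j(x)\ne f_j(x+e_i)]=\sum_{\xi\in\mathcal C}|\xi|\,\hat g_j(\xi)^2\ge\frac\ell{10}\cdot4\mu_j(1-\mu_j).$$
Summing over $j$ shows that, for uniform $x$ and $i$, the expected Hamming distance between $f(x)$ and $f(x+e_i)$ is at least $\ell/40$. Averaging over the seed, the distortion is at least $\ell/40=\Omega(\log n)$. ∎
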